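# Depth and width of block-matrix tests for partial impulse observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaiswal, Berger and Tomar (Systems & Control Letters 168, 2022) showed that Darouach's rank condition does not characterize partial impulse observability. For descriptor systems with $n$ variables, they replaced it by a rank condition with $n+1$ block columns and by a Wong sequence of up to $n$ steps. We determine, up to constant factors, how far these criteria can be shortened. Our tests work in exact arithmetic, treat the system matrices as blocks, and may use Moore–Penrose inverses, ranks and branching. With $T$ levels of nesting, $\Theta(n^{1/T})$ blocks per matrix are necessary and sufficient. With a bounded number of blocks, $\Theta(\log n)$ levels are necessary and sufficient, even if the test may also evaluate $n^{\alpha}$ traces, determinants or individual singular values, for a fixed $\alpha<1$. The lower bounds hold already for regular systems. In particular, no formula of fixed length in these operations repairs Darouach's condition.

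*Keywords:* Linear descriptor systems, Partial impulse observability, Wong sequences, Moore–Penrose inverse, Lower bounds

## 1. Introduction

This paper concerns descriptor systems
$$
E\dot x(t)=Ax(t),\qquad y(t)=Cx(t),\qquad z(t)=Lx(t), \tag{1}
$$
with $E,A\in\mathbb R^{m\times n}$, $C\in\mathbb R^{p\times n}$ and $L\in\mathbb R^{r\times n}$. The output $y$ is measured and $z$ is not. Solutions are piecewise-smooth distributions that satisfy (1) on $[0,\infty)$, so an inconsistent initial value may cause impulses. We write $y[t]$ and $z[t]$ for the impulsive parts at time $t$.

**Definition 1** ([1, 2]). System (1) is *partially impulse observable* if every solution with $y[t]=0$ for all $t\ge0$ also has $z[t]=0$ for all $t\ge0$.

Put $\bar E=\begin{bmatrix}E\\0\end{bmatrix}$ and $\bar A=\begin{bmatrix}A\\C\end{bmatrix}$. Let $\mathcal F_l$ be the $l\times l$ block bidiagonal matrix with $\bar E$ on the diagonal and $\bar A$ above it. Let $\mathcal F_{l,L}$ be the same matrix with $\begin{bmatrix}C\\L\end{bmatrix}$ in place of $C$.

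For $L=I_n$, Definition 1 is impulse observability, which holds if and only if $\operatorname{rank}\mathcal F_2=n+\operatorname{rank}E$; see the survey [3]. For general $L$, Darouach [1] proposed the equally short condition $\operatorname{rank}\mathcal F_2=\operatorname{rank}\mathcal F_{2,L}$. Jaiswal, Berger and Tomar [2] refuted it and proved the following result. It uses the Wong sequence
$$
\mathcal W^0=\{0\},\qquad \mathcal W^{i+1}=\bar E^{-1}(\bar A\mathcal W^i),
$$
which increases to its limit $\mathcal W^*=\mathcal W^n$. (We write the recursion as it is used in the proof in [2].)

**Theorem 1** ([2]). *The following statements are equivalent:*

*(a) System (1) is partially impulse observable.*

*(b) $\operatorname{rank}\mathcal F_{n+1}=\operatorname{rank}\mathcal F_{n+1,L}$.*

*(c) $\mathcal W^*\cap\bar A^{-1}(\operatorname{im}\bar E)\subseteq\ker L$.*

Criterion (b) is wide, with order $n$ blocks in one matrix. Criterion (c) is deep, with order $n$ nested subspace operations. Recent rank criteria for related functional properties also use a growing number of blocks [4]. However, the counterexample in [2] excludes only one short formula. It leaves room for a longer fixed formula, perhaps with generalized inverses, projectors or case distinctions.

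We show that no such formula exists, and we find the trade-off between width and depth. In the model of Definition 2 below, consider a test with $w$ blocks per matrix, $T$ levels of nesting, and $q$ evaluations of traces, determinants or single singular values. If it is correct for regular systems, then
$$
n<(8q+6)(3w)^T,
$$
however many ranks it computes. Conversely, for every $T$ there is a test with $q=0$ and $w\le3\lceil n^{1/T}\rceil+4$. Thus (b) has the optimal order of width at depth one. The depth of (c) can be reduced to order $\log n$, and at bounded width no further.

The lower bound is the main contribution. We know of no earlier one for tests with generalized inverses. Inexpressibility results for matrix operations are known in database theory [5, 6], but the locality arguments used there fail once inversion is allowed.

Several ingredients are borrowed. Our examples are of the block Kronecker type studied in [7]. Replacing nested operations by one linear system goes back to Higman [8]. Fixing a kernel vector to find an affine space inside a determinantal hypersurface is a tool from determinantal complexity; see [9, Thm. 1.2] and the Hessian method of [10]. The upper bound adapts the repeated squaring of pencils [11, 12].

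Section 2 defines the tests. Section 3 constructs systems that short rank conditions cannot separate. Section 4 proves the bounds, Section 5 gives examples, and Section 6 concludes.

We write $M^+$ for the Moore–Penrose inverse of $M$, and $\sigma_j(M)^2$ for the $j$-th largest eigenvalue of $M^\top M$. The number of singular values larger than $\varepsilon\ge0$ is $\operatorname{rank}_\varepsilon M$, so $\operatorname{rank}_0M=\operatorname{rank}M$. The symbols $\otimes$ and $\oplus$ denote the Kronecker product and the direct sum. System (1) is *regular* if $m=n$ and $\det(\lambda E-A)\not\equiv0$.

## 2. Preliminaries

When counting operations we assume $m,p,r\le n$ and add zero rows, so that $E,A,C,L$ are all $n\times n$.

**Definition 2.** A *block test* for dimension $n$ is a deterministic procedure that keeps a list of *operands*. Initially these are $E,A,C,L$ and their transposes, all of depth $0$. Each step has two parts.

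1. The test chooses operands $X_1,\dots,X_s$, with repetitions allowed, and real matrices $U_i,V_i$ of any compatible sizes. It forms
$$
M=U_0\otimes I_n+\sum_{i=1}^{s}(U_i\otimes I_n)\,X_i\,(V_i\otimes I_n). \tag{2}
$$
The *width* of the step is $s$. Its *depth* is one more than the largest depth of the $X_i$. The matrices $M$, $M^+$ and their transposes become operands of this depth.

2. The test asks for one number. This is either $\operatorname{rank}_\varepsilon M$ for a chosen $\varepsilon\ge0$, or a *reading*. A reading is one chosen singular value $\sigma_j(M)$ or, for square $M$, either $\det M$ or $\operatorname{tr}\pi(M)$ for a chosen real polynomial $\pi$.

All choices, and the final verdict, may be arbitrary functions of the numbers received earlier. The number of steps must have some finite bound, which may depend on $n$. The test has *width $w$, depth $T$ and $q$ readings* if these bounds hold in every run. Here $w,T\ge1$ and $q\ge0$.

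Formula (2) covers linear combinations and the assembly and extraction of blocks. Products are available too, because $XY$ is the upper right block of
$$
\begin{bmatrix}I&-X&0\\0&I&-Y\\0&0&I\end{bmatrix}^{+}.
$$
Hence so are the projectors $MM^+$ and $I-M^+M$. If subspaces are represented by projectors, then an image, preimage, sum, intersection or orthogonal complement takes a bounded number of steps of bounded width.

Darouach's condition has depth $1$ and width $5$. Theorem 1(b) has depth $1$ and width $4n+1$. Theorem 1(c) has bounded width and depth $O(n)$. None of them uses readings.

We need two standard facts. The second follows from Decell's formula [13].

**Lemma 1.** *(i) $y=M^+v$ if and only if $y\in\operatorname{im}M^\top$ and $M^\top(My-v)=0$.*

*(ii) If a rational matrix function has no poles and constant rank on an open set, then its Moore–Penrose inverse is rational without poles there.*

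Finally, call $x^0,\dots,x^{l+1}\in\mathbb R^n$ a *chain* if
$$
x^0=0,\qquad \bar Ex^{t+1}=\bar Ax^t\quad(0\le t\le l). \tag{3}
$$
The possible values of $x^l$ form the space $\mathcal W^l\cap\bar A^{-1}(\operatorname{im}\bar E)$. By Theorem 1, partial impulse observability means that $Lx^l=0$ for every $l$ and every chain. In particular, a direct sum of systems has the property if and only if each summand has it.

## 3. A family of counterexamples

Let $k\ge2$ and $H=(H_{ij})_{i,j=0}^{k-1}\in\mathbb R^{k\times k}$. The system $\Sigma(H)$ has the $2k-1$ variables $\xi_0,\dots,\xi_{k-1},\eta_1,\dots,\eta_{k-1}$. With the convention $\eta_0=\eta_k=0$, it reads
$$
\begin{aligned}
\dot\xi_j&=\xi_{j-1}, && j=1,\dots,k-1,\\
\dot\eta_i&=\eta_{i+1}+\sum_{j=0}^{k-1}H_{ij}\xi_j, && i=0,\dots,k-1,\\
y&=0,\qquad z=\xi_{k-1}.
\end{aligned} \tag{4}
$$
Let $c_s(H)=\sum_{i+j=s}H_{ij}$ be the antidiagonal sums of $H$, and put
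$$
\mathcal Z=\{H: c_0(H)=\dots=c_{k-2}(H)=0\},\qquad \theta=c_{k-1},\qquad \mathcal Z_0=\{H\in\mathcal Z:\theta(H)=0\}.
$$
Thus $\mathcal Z_0$ is a hyperplane in the linear space $\mathcal Z$.

**Lemma 2.** *Let $H\in\mathcal Z$ with $H_{k-1,k-1}\ne0$. Then $\Sigma(H)$ is regular. It is partially impulse observable if and only if $H\notin\mathcal Z_0$.*

*Proof.* Since $c_{2k-2}\neq0$, there is a $\lambda\ne0$ with $\sum_sc_s\lambda^{-s}\ne0$. Let $(\lambda E-A)x=0$. The first group of equations gives $\xi_j=\lambda^{-j}\xi_0$. Multiply equation $i$ of the second group by $\lambda^{-i}$ and sum over $i$. The terms in $\eta$ cancel, leaving $\xi_0\sum_sc_s\lambda^{-s}=0$. So $\xi=0$, and then $\eta_{i+1}=\lambda\eta_i$ gives $\eta=0$. This proves regularity.

For a chain, write $u_t=\xi_0^t$, with $u_t=0$ for $t\le0$. The values $u_1,u_2,\dots$ determine the chain through
$$
\xi_j^t=u_{t-j},\qquad \eta_i^t=\sum_{a\ge i}\sum_jH_{aj}\,u_{t-1-(a-i)-j}\quad(i\ge1).
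$$
These formulas solve all equations in (3) except those coming from $i=0$ in (4). The latter say that $\sum_sc_su_{t-s}=0$ for $0\le t\le l$. In terms of $\zeta_t=u_{t-k+1}$, which equals $Lx^t$, they become
$$
\theta\zeta_t+c_k\zeta_{t-1}+\dots+c_{2k-2}\zeta_{t-k+1}=0\qquad(0\le t\le l).
$$
If $\theta\ne0$, induction on $t$ gives $\zeta_l=0$. If $\theta=0$, take $l=k$, $u_1=1$ and all other $u_t=0$. This is a chain with $Lx^l=1$. $\square$

The next lemma shows that fewer than $k$ matrix–vector products with $H$ or $H^\top$ do not determine $\theta(H)$.

**Lemma 3.** *Let $a_1,\dots,a_\alpha,b_1,\dots,b_\beta\in\mathbb R^k$ with $\alpha+\beta<k$. There is a $D\in\mathcal Z$ with $\theta(D)\ne0$ such that $D^\top a_i=0$ and $Db_j=0$ for all $i,j$.*

*Proof.* Call the index of the first nonzero entry of a nonzero vector its *order*. By the echelon form, exactly $d$ orders occur in a subspace of dimension $d$. Let $I,J\subseteq\{0,\dots,k-1\}$ be the sets of orders occurring in $\{a_1,\dots,a_\alpha\}^\perp$ and $\{b_1,\dots,b_\beta\}^\perp$. Then $|I|+|J|>k$, so some $i\in I$ has $k-1-i\in J$.

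Take vectors $u,v$ of orders $i$ and $k-1-i$ in the two subspaces, and put $D=uv^\top$. The antidiagonals $0,\dots,k-2$ of $D$ vanish, and $\theta(D)=u_iv_{k-1-i}\ne0$. $\square$

To apply this to nested operations, consider matrix functions of the form
$$
\Gamma(H)=\Gamma_0+\sum_{i=1}^NP_iH^{(i)}Q_i, \tag{5}
$$
where each $H^{(i)}$ stands for $H$ or $H^\top$, and $\Gamma_0,P_i,Q_i$ are constant. We say that $\Gamma$ *describes* a matrix function $G$ on $\mathcal Z$ if, for all $H\in\mathcal Z$,
$$
y=G(H)v\quad\Longleftrightarrow\quad \exists u:\ \Gamma(H)\begin{bmatrix}v\\u\\y\end{bmatrix}=0 .
$$
The function $G$ has *weight at most $N$* if both $G$ and $G^\top$ have descriptions (5) with at most $N$ terms. It need not be continuous. Constant matrices have weight $0$, and the coefficient matrices of $\Sigma(H)$ have weight at most $1$.

**Lemma 4.** *Let $G_1,G_2$ have weights at most $N_1,N_2$. Their sum and product, when defined, have weight at most $N_1+N_2$. The function $G_1^+$ has weight at most $3N_1$.*

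*Proof.* For a sum or product, stack the two descriptions and include the intermediate vectors in $u$. By Lemma 1(i), $y=G_1^+v$ holds if and only if there are $a,b$ with
$$
y=G_1^\top a,\qquad b=G_1y,\qquad 0=G_1^\top(b-v).
$$
This takes three descriptions. The transposes are treated in the same way, using $(G_1^+)^\top=(G_1^\top)^+$. $\square$

Call $\Omega\subseteq\mathcal Z$ *large* if $\Omega=\{f\ne0\}$ for a polynomial $f$ on $\mathcal Z$ that does not vanish identically on $\mathcal Z_0$. A large set is open and dense in $\mathcal Z$, and it meets $\mathcal Z_0$ in an open dense subset of $\mathcal Z_0$. Finite intersections of large sets are large.

**Proposition 1.** *A matrix function of weight less than $k$ has constant rank on some large set.*

*Proof.* First let $\Gamma$ have the form (5) with $N<k$. Let $\rho$ be its largest rank on $\mathcal Z$, which we may assume positive. Choose a $\rho\times\rho$ submatrix $\Gamma'$ with $f=\det\Gamma'\not\equiv0$. It again has the form (5), and we write $P_i,Q_i$ for its coefficients. It suffices to show that $f\not\equiv0$ on $\mathcal Z_0$.

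Otherwise $f=\theta^eg$, where $e\ge1$ and the polynomial $g$ does not vanish identically on $\mathcal Z_0$. Pick $H\in\mathcal Z_0$ with $g(H)\ne0$, and $v\ne0$ with $\Gamma'(H)v=0$. Lemma 3 gives $D\in\mathcal Z$ with $\theta(D)\neq0$ and $D^{(i)}Q_iv=0$ for all $i$. Hence $\Gamma'(H+\tau D)v=0$ for every $\tau$, and so
$$
0=f(H+\tau D)=\tau^e\,\theta(D)^e\,g(H+\tau D).
$$
This is false for small $\tau\neq0$.

Now let $G$ be described by $\Gamma=[\Gamma_v\ \ \Gamma_u\ \ \Gamma_y]$. Then
$$
\dim\ker G=\dim\ker[\Gamma_v\ \ \Gamma_u]-\dim\ker\Gamma_u .
$$
By the first part, both terms on the right are constant on a large set. $\square$

Thus no rank of weight less than $k$ separates a generic point of $\mathcal Z_0$ from a generic point of $\mathcal Z$, although by Lemma 2 the two systems require opposite verdicts.

## 4. Main result

Proposition 1 does not yet handle readings. A reading is a real number that changes with $H$, and the test may use it as a coefficient in later steps. We therefore take a direct sum of several systems (4). Small changes in some summands will cancel the effect of the others on all traces and determinants. Each singular value will cost one summand.

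**Theorem 2.** *Suppose a block test of width $w$ and depth $T$, with $q$ readings, decides partial impulse observability for all regular systems of dimension $n$ with $C=0$. Then*
$$
n<(8q+6)(3w)^T .
$$
*If $q=0$, then $n<2(3w)^T$, even if the test is required to be correct only when $L$ has a single nonzero row.*

*Proof.* Put $k=(3w)^T$ and $b=4q+3$. We assume $n\ge b(2k-1)$ and derive a contradiction.

For $\mathbf H=(H_1,\dots,H_b)\in\mathcal Z^b$, let $\Sigma(\mathbf H)$ be the direct sum of the systems $\Sigma(H_i)$, filled up to dimension $n$ by the system $\dot x=0$, $y=z=0$. We start with a tuple in which every $H_i$ has a nonzero last diagonal entry. All later changes will be small enough to preserve this. By Lemma 2, $\Sigma(\mathbf H)$ is regular, and it is partially impulse observable if and only if no $H_i$ lies in $\mathcal Z_0$.

*Step 1: Splitting.* The answers received so far fix the coefficients in (2) up to and including the next step. Applied to $\Sigma(H)$, with $I_{2k-1}$ in place of $I_n$, these formulas define a matrix function $M(H)$ on $\mathcal Z$. Formula (2), transposition and Moore–Penrose inversion respect direct sums. So the matrix that the test forms for $\Sigma(\mathbf H)$ is
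$$
\mathbf M=M(H_1)\oplus\dots\oplus M(H_b)\oplus M_0 \tag{6}
$$
up to row and column permutations, which coincide when $\mathbf M$ is square. The constant matrix $M_0$ comes from the filling.

By Lemma 4 and induction, every operand of depth $d$ has weight at most $(3w)^d$. Hence $M$ has weight at most $k/3$, and $M^\top M-\lambda I$ has weight at most $2k/3$ for each $\lambda\in\mathbb R$. Proposition 1 applies to all these functions.

*Step 2: The invariant.* We follow the run and adjust $\mathbf H$ along the way. Each index $i$ is of one of three kinds:

- *critical*, with $H_i\in\mathcal Z_0$;
- *spare*, with $H_i\notin\mathcal Z_0$;
- *frozen*, with $H_i\notin\mathcal Z_0$ and never changed again.

Critical and spare indices are called *active*. Initially $q+1$ indices are critical and $3q+2$ are spare. Each reading will freeze at most one index. So at least one critical index and at least $2q+2$ spare indices always remain.

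We maintain a large set $\Omega$ that contains all active $H_i$, and on which all operands are rational without poles. We also maintain a smooth map $\varphi:\Omega\to\mathbb R^a$ with rational derivative, where $a$ is at most the number of readings so far. Initially $\Omega=\mathcal Z$ and $a=0$. Put
$$
\mathcal V=\sum_{H\in\Omega}\operatorname{im}d\varphi(H).
$$
By density, $\mathcal V$ does not change when $\Omega$ is replaced by a smaller large set.

A *variation* of $\mathbf H$ is a tuple with the same frozen entries and the same value of $\sum_{i\text{ active}}\varphi(H_i)$. Its critical entries need not lie in $\mathcal Z_0$. We keep two properties, both trivial at the start.

- **(I1)** All variations sufficiently close to $\mathbf H$ produce the same answers as $\mathbf H$ in the steps made so far.
- **(I2)** For every set $S$ of $q$ spare indices, $\sum_{i\in S}\operatorname{im}d\varphi(H_i)=\mathcal V$.

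Both persist if $\mathbf H$ is replaced by a sufficiently close variation.

*Step 3: Two consequences.* Near $\mathbf H$, the sum $\sum_{i\text{ active}}\varphi(H_i)$ takes values in a coset of $\mathcal V$. By (I2), it is a submersion onto this coset as a function of the entries in $S$ alone. The implicit function theorem gives:

- **(A)** Let $S$ be a set of $q$ spare indices. Every sufficiently small change of the active entries outside $S$ can be completed to a variation by changing the entries in $S$. The second change tends to zero with the first.

Write $\mathcal Z_{(i)}=\mathcal Z_0$ for critical $i$, and $\mathcal Z_{(i)}=\mathcal Z$ for spare $i$. Then:

- **(B)** Let $J$ be a set of at most $q+2$ active indices. Any open and dense condition on $(H_i)_{i\in J}\in\prod_{i\in J}\mathcal Z_{(i)}$ can be met by an arbitrarily close variation whose critical entries stay in $\mathcal Z_0$.

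Indeed, there are $q$ spare indices outside $J$, so (A) applies. By openness, finitely many such conditions can be met one after another.

*Step 4: The next answer.* Let the test form $\mathbf M$. By Proposition 1, we can shrink $\Omega$ so that $M$ has constant rank on it. If $\operatorname{rank}_\varepsilon\mathbf M$ is requested, we do the same for $M^\top M-\varepsilon^2I$. By Lemma 1(ii), the new operands are rational without poles on $\Omega$. By (B), we may assume that all active entries lie in the new $\Omega$. There are three cases.

*A rank is requested.* The number $\operatorname{rank}_\varepsilon M(H)$ is locally constant on $\Omega$. By (6), (I1) extends to this step.

*A trace or determinant is requested.* If a determinant is requested and $M$ is singular on $\Omega$, the answer is $0$ for all close variations, and nothing needs to be done. Otherwise put
$$
\psi(H)=\operatorname{tr}\pi(M(H))\qquad\text{or}\qquad\psi(H)=\log|\det M(H)|,
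$$
respectively. Let $\varphi'=(\varphi,\psi)$, with associated space $\mathcal V'$. The derivative of $\varphi'$ is rational.

Since $\dim\mathcal V'\le q$, some $q$-tuple of points of $\Omega$ satisfies $\sum_i\operatorname{im}d\varphi'(H_i)=\mathcal V'$. This equality says that a rational matrix attains its largest rank, so it holds on an open dense set of $q$-tuples. Using (B) for the old map $\varphi$, we arrange it for every set of $q$ spare indices.

Now replace $\varphi$ by $\varphi'$. Then (I2) holds. Every variation in the new sense is a variation in the old sense. By (6), close variations also give the same new reading, since the signs of the active determinants are locally constant. So (I1) holds.

*A singular value is requested.* Put $B=M^\top M$. For each $\lambda\in\mathbb R$, Proposition 1 gives a large set $\Omega_\lambda$ on which $\dim\ker(B-\lambda I)$ has a constant value $\mu(\lambda)$. By density and continuity, this dimension is at least $\mu(\lambda)$ everywhere on $\Omega$. Thus only finitely many $\mu(\lambda)$ are nonzero, and
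$$
\det(sI-B(H))=\chi_H(s)\prod_\lambda(s-\lambda)^{\mu(\lambda)}\qquad(H\in\Omega),
$$
with a monic polynomial $\chi_H$ that depends continuously on $H$. Since $B$ is symmetric, the roots of $\chi_H$ are real, and $\chi_H(\lambda)\ne0$ for $H\in\Omega\cap\Omega_\lambda$.

For distinct active indices $i,i'$, consider the condition that $\chi_{H_i}$ and $\chi_{H_{i'}}$ have no common root. It is open. It is also dense, because it holds whenever $H_{i'}\in\Omega_\lambda$ for each of the finitely many roots $\lambda$ of $\chi_{H_i}$. By (B), we may assume it for all such pairs.

Let $\gamma=\sigma_j(\mathbf M)^2$ be the square of the requested value. At most one active index $i_*$ has $\chi_{H_{i_*}}(\gamma)=0$. If $i_*$ exists and is spare, freeze it. If it is critical, first use (A) to move $H_{i_*}$ slightly off $\mathcal Z_0$, and then freeze it. This move may change $\gamma$. If the move is small, the new value is still not a root of $\chi_{H_i}$ for any other active $i$.

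In every case, $\gamma$ is now not a root of $\chi_{H_i}$ for any active $i$. These roots are the only eigenvalues of $\mathbf M^\top\mathbf M$ that move when the active entries change. Hence $\sigma_j(\mathbf M)$ is the same for all close variations. Freezing only restricts the variations, so (I1) holds. Property (I2) is unaffected.

*Step 5: The verdict.* When the test stops, a critical index remains, so $\Sigma(\mathbf H)$ is not partially impulse observable. By (A), there is an arbitrarily close variation $\mathbf H'$ with no entry in $\mathcal Z_0$. The system $\Sigma(\mathbf H')$ is partially impulse observable. By (I1), the test gives both systems the same verdict, a contradiction.

Thus $n<b(2k-1)<(8q+6)(3w)^T$. If $q=0$, spare indices are never used, and the argument works with $b=1$. This gives the second assertion. $\square$

We now construct a matching test. The pairs $(x,x')$ with $\bar Ex'=\bar Ax$ form a linear relation
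$$
\mathcal R=\ker K_0,\qquad K_0=[\bar A\ \ {-\bar E}].
$$
If $\mathcal R^i$ is its $i$-fold composition, then $\mathcal W^i=\{x:(0,x)\in\mathcal R^i\}$. We shall raise $\mathcal R$ to the power $h$ with a single Moore–Penrose inverse.

For a matrix $K=[K'\ \ K'']$ with $2n$ columns, define the following two matrices, each with $h+1$ block columns:
$$
\mathcal B(K)=\begin{bmatrix}K'&K''&&\\&\ddots&\ddots&\\&&K'&K''\end{bmatrix},\qquad
\mathcal J=\begin{bmatrix}I_n&0&\cdots&0\\0&\cdots&0&I_n\end{bmatrix}.
$$
For $d=1,\dots,T-1$, put
$$
M_d=\begin{bmatrix}\mathcal J\\ \mathcal B(K_{d-1})\end{bmatrix},\qquad
K_d=I_{2n}-\mathcal JM_d^+\begin{bmatrix}I_{2n}\\0\end{bmatrix}.
$$
Finally, with $h$ copies of $[K'\ \ K'']=K_{T-1}$, let
$$
\mathcal G=\begin{bmatrix}I_n&&&&\\K'&K''&&&\\&\ddots&\ddots&&\\&&K'&K''&\\&&&\bar A&-\bar E\end{bmatrix},\qquad
\mathcal G_L=\begin{bmatrix}\mathcal G\\ \begin{matrix}0&\cdots&0&L&0\end{matrix}\end{bmatrix}.
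$$

**Theorem 3.** *Let $h,T\ge1$ be integers with $h^T\ge n$. System (1), regular or not, is partially impulse observable if and only if $\operatorname{rank}\mathcal G=\operatorname{rank}\mathcal G_L$. For $m,p,r\le n$, this is a block test of depth $T$ and width $3h+4$ without readings.*

*Proof.* Write $\mathcal B=\mathcal B(K_{d-1})$. We claim that $\ker K_d=\mathcal J\ker\mathcal B$.

For $v\in\mathbb R^{2n}$, the vector $x=M_d^+\begin{bmatrix}v\\0\end{bmatrix}$ minimizes $\|\mathcal Jx-v\|^2+\|\mathcal Bx\|^2$, and $K_dv=v-\mathcal Jx$. If $v\in\mathcal J\ker\mathcal B$, the minimum is zero, so $K_dv=0$. Conversely, if $\mathcal Jx=v$, the normal equation
$$
\mathcal J^\top(\mathcal Jx-v)+\mathcal B^\top\mathcal Bx=0
$$
gives $\mathcal Bx=0$. This proves the claim.

The space $\mathcal J\ker\mathcal B$ is the $h$-fold composition of the relation $\ker K_{d-1}$. By induction, $\ker K_d=\mathcal R^{h^d}$. Hence, as $(x_0,\dots,x_{h+1})$ ranges over $\ker\mathcal G$, the component $x_h$ ranges over
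$$
\mathcal W^{h^T}\cap\bar A^{-1}(\operatorname{im}\bar E)=\mathcal W^*\cap\bar A^{-1}(\operatorname{im}\bar E).
$$
The two ranks agree exactly when $L$ vanishes on this space, so Theorem 1 applies.

In (2), a copy of $K_0$ takes three terms, and a copy of $K_d$ with $d\ge1$ takes one. Every matrix above therefore has width at most $3h+4$. The matrix $M_d$ has depth $d$, and $\mathcal G,\mathcal G_L$ have depth $T$. $\square$

The main result combines the two bounds. It also shows that the linear dependence on $q$ in Theorem 2 cannot be lowered.

**Theorem 4.** *Consider block tests that decide partial impulse observability in dimension $n\ge2$.*

*(a) For every $T\ge1$, the least width $w$ of a test of depth $T$ without readings satisfies*
$$
\tfrac16\,n^{1/T}<w\le3\lceil n^{1/T}\rceil+4 .
$$

*(b) For fixed $w\ge10$ and $0\le\alpha<1$, the least depth of a test of width $w$ with at most $n^\alpha$ readings is $\Theta(\log n)$.*

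*(c) For fixed $w\ge8$ and $T\ge1$, the least number of readings of a test of width $w$ and depth $T$ for regular systems is $\Theta(n)$.*

*Statements (a) and (b) hold both for arbitrary systems and for regular systems.*

*Proof.* All lower bounds follow from Theorem 2. For the upper bound in (a), take $h=\lceil n^{1/T}\rceil$ in Theorem 3. For (b), take $h=2$ and $T=\lceil\log_2n\rceil$.

For (c), let the system be regular. Put $P(\lambda)=\lambda\bar E-\bar A$, and let $\delta$ be the largest degree of an $n\times n$ minor of $P$. Define $P_L$ and $\delta_L$ in the same way, with $L$ appended to $C$.

The matrix $\mathcal F_{n+1}$ represents multiplication by $\bar E+\tau\bar A$ on polynomial vectors modulo $\tau^{n+1}$. The exponents in the local Smith form of $\bar E+\tau\bar A$ at $\tau=0$ add up to the least vanishing order of its $n\times n$ minors, which is $n-\delta$. Thus $\dim\ker\mathcal F_{n+1}=n-\delta$, and likewise $\dim\ker\mathcal F_{n+1,L}=n-\delta_L$. By Theorem 1, it suffices to decide whether $\delta=\delta_L$.

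By the Cauchy–Binet formula, the polynomial
$$
\det\begin{bmatrix}I&P(\lambda)\\P(\lambda)^\top&0\end{bmatrix}=(-1)^n\det\big(P(\lambda)^\top P(\lambda)\big)
$$
has degree $2\delta\le2n$. It is determined by $2n+1$ values, and the same holds for $P_L$. This gives a test of depth $1$ and width $8$ with $4n+2$ readings. $\square$

**Remark 1.** A formula of fixed length in the operations of Definition 2 has bounded width, depth and number of readings. By Theorem 2, it fails on some regular system in every sufficiently large dimension, even if its scalar coefficients depend on $n$. In contrast, impulse observability has a test of depth $1$ and width $4$.

**Remark 2.** Once the projector onto $\mathcal W^*$ is an operand, Theorem 1(c) takes boundedly many further steps of bounded width. Hence computing this projector at bounded width, with at most $n^\alpha$ readings and $\alpha<1$ fixed, also requires depth $\Omega(\log n)$.

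**Remark 3.** For $q=0$, the splitting (6) is not needed, since $\mathbf M$ itself is a function of a single $H$ with weight at most $k/3$. The bound $n<2(3w)^T$ therefore remains valid when the coefficients $U_i\otimes I_n$ and $V_i\otimes I_n$ in (2) are replaced by arbitrary real matrices. Such tests may address single rows, columns and entries.

**Remark 4.** A test can obtain an individual singular subspace at the cost of one reading. A full singular value or QZ decomposition is not a single step in our model. The bounds concern exact matrix operations, and we make no claim about the numerical stability of Theorem 3.

## 5. Illustrative examples

**Example 1.** Take $k=2$ and $H=\begin{bmatrix}0&\alpha\\ \beta&1\end{bmatrix}$, so that $\theta=\alpha+\beta$. System (4) becomes
$$
\dot\xi_1=\xi_0,\qquad 0=\eta_1+\alpha\xi_1,\qquad \dot\eta_1=\beta\xi_0+\xi_1,\qquad z=\xi_1 .
$$
The variable $\omega=\eta_1-\beta\xi_1$ satisfies $\dot\omega=z$ and $\omega=-\theta z$ on $[0,\infty)$. If $\theta\ne0$, then $\omega$ solves an ordinary differential equation, and $z$ is impulse free. If $\theta=0$, then $\omega$ jumps to zero, and $z$ contains a Dirac impulse of size $-\omega(0-)$. This agrees with Lemma 2.

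**Example 2.** Consider the counterexample of [2]:
$$
E=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad A=I_3,\qquad C=[0\ \ 0\ \ 1],\qquad L=[0\ \ 1\ \ 0].
$$
Apply Theorem 3 with $h=T=2$. One Moore–Penrose inverse gives
$$
\ker K_1=\mathcal R^2=\{(u,v):u_2=u_3=0,\ v_3=u_1\}.
$$
The kernel of $\mathcal G$ consists of the vectors with $x_0=x_1=0$, $x_2=(a,b,0)^\top$ and $x_3=(c,a,b)^\top$. Since $Lx_2=b$, we get $\operatorname{rank}\mathcal G=9$ and $\operatorname{rank}\mathcal G_L=10$. The system is correctly rejected.

## 6. Conclusion

The rank criterion and the Wong sequence criterion of [2] correspond to the two ends of a trade-off between width and depth. For block tests without readings, the least width at depth $T$ is of order $n^{1/T}$, with absolute constants. At bounded width the least depth is of order $\log n$. At bounded width and depth, order $n$ traces, determinants or singular values are needed. We leave open whether the logarithmic bound persists when a full singular value decomposition counts as one step.
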